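# Ranking causal influences: a complete classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which arrows of a causal graph may be neglected requires a way to compare their strengths. Many measures have been proposed for this purpose, and they disagree.

We determine all rankings of arrows between finite variables that satisfy six qualitative postulates. The postulates mention no entropy, no numerical scale and no procedure for removing an arrow. We prove that every such ranking is represented by a quantity that adds over independent systems. This quantity is an arithmetic or exponential mean of explicit logarithmic scores. The mean is taken in the intact system, in the system where the arrow is fed an independent copy of its cause, or, in the arithmetic case, in both.

The list contains the relative entropy strength of Janzing, Balduzzi, Grosse-Wentrup and Schölkopf, a form of information flow, and stratified forms of the average causal effect and of explained variance. It excludes conditional mutual information. Two ties between small examples single out the relative entropy strength.

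## 1. Introduction

A causal graph records which variables act on which others. To simplify such a graph, or to say which cause matters most, one also has to compare its arrows. Janzing, Balduzzi, Grosse-Wentrup and Schölkopf [9] asked for an objective way of doing so.

Consider an arrow $X\to Y$ in a causal Bayesian network, and let $Z$ collect the other parents of $Y$. All variables are finite. Write $P(x,z)$ for the law of the parents, $p(x)$ for the law of $X$, and $W_z(y|x)$ for the mechanism of $Y$. As in [9], the mechanism is specified even for pairs $(x,z)$ that never occur. The intact system and the *cut* system have the laws
$$
P(x,y,z)=P(x,z)W_z(y|x),\qquad Q(x,y,z)=P(x,z)\sum_{x'}p(x')W_z(y|x').
$$
The strength proposed in [9] is the relative entropy $\mathfrak C=D(P\|Q)$. It is supported there by five postulates, two of which refer to Shannon information. The authors do not claim that the list is complete, or that other measures are inappropriate.

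Why should strength involve a logarithm, or an independent copy of the cause? Which alternatives are there? We answer these questions starting only from the relation "this arrow is at least as strong as that one". Theorem 1 lists every such relation that obeys six consistency requirements. Both the logarithm and the cut law $Q$ appear in its conclusion without having been assumed.

### 1.1. Related work

*Measures of causal strength:* For one arrow, $\mathfrak C$ agrees with a quantity of Ay and Krakauer [2]. Further proposals include [3, 5, 10, 18]. These works construct measures and establish their properties. They do not classify the measures that have those properties.

*Means and utilities:* The alternative between arithmetic and exponential means goes back to Rényi [16]; see [1]. We derive it from a ranking by standard arguments of utility theory [7, 12]. Additivity and linearity under randomization are used to characterize costs of experiments in [15]. Writing such costs as sums over outcomes is familiar from [4].

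*Additive statistics and entropies:* Our proof uses two representation theorems of Mu, Pomatto, Strack and Tamuz [13, 14]. The closest earlier classification is that of conditional entropies by Rubboli, Haapasalo and Tomamichel [17]. For a uniform cause and no other parents, our types III± and the second term of type I correspond to their conditional entropies. They determine the admissible parameters in that setting.

The causal problem has an additional ingredient. The other parents can be correlated with $X$, so the value of $X$ that actually occurs has a different role from the values it could have taken. This produces the first term of type I and the types II±. The main task is to show how the two roles can combine, and that nothing else arises.

## 2. Postulates for comparing arrows

**Definition 1 (Arrow).** An *arrow* is a pair $\mathsf A=(P,W)$ consisting of a law $P(x,z)$ with $p(x)>0$ for all $x$ and a mechanism $W_z(y|x)$. The *null arrow* $\mathsf O$ has constant $X,Y,Z$.

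This definition incorporates the locality postulate P2 of [9].

The *product* $\mathsf A\otimes\mathsf A'$ runs two arrows independently, with cause $(X,X')$, effect $(Y,Y')$ and other parents $(Z,Z')$. If two arrows have the same $p$, their *mixture* $\lambda\mathsf A+(1-\lambda)\mathsf A'$ lets a coin choose which of them operates. The coin is independent of $X$ and counts as a further parent of $Y$.

A *ranking* is a complete and transitive relation $\succeq$ on arrows under which not all arrows are tied. Ties are written $\sim$. A ranking is *consistent* if it satisfies the following postulates.

**R1.** *Irrelevant detail:* Suppose that $W_z(y|x)=W'_{\beta(z)}(y|\alpha(x))$ for all $x,y$ and all $z$ of positive probability, where $\alpha$ is onto. If $P'$ is the law of $(\alpha(X),\beta(Z))$, then $(P,W)\sim(P',W')$.

**R2.** *Degradation:* If $W'_z(y'|x)=\sum_yK_z(y'|y)W_z(y|x)$ for Markov kernels $K_z$, then $(P,W)\succeq(P,W')$.

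**R3.** *Independent systems:* $\mathsf A\succeq\mathsf A'$ if and only if $\mathsf A\otimes\mathsf C\succeq\mathsf A'\otimes\mathsf C$.

**R4.** *Regimes:* For arrows with the same $p$ and $0<\lambda<1$, we have $\mathsf A\succeq\mathsf A'$ if and only if
$$\lambda\mathsf A+(1-\lambda)\mathsf C\succeq\lambda\mathsf A'+(1-\lambda)\mathsf C.$$

**R5.** *Recorded noise:* The mixture $\lambda_0(P,W^0)+\lambda_1(P,W^1)$ is tied with $(P,W)$, where $W_z(i,y|x)=\lambda_iW^i_z(y|x)$.

**R6.** *Continuity:* For fixed $W$ and $\mathsf C$, the sets $\{P:(P,W)\succeq\mathsf C\}$ and $\{P:\mathsf C\succeq(P,W)\}$ are closed among the laws with $p>0$.

R1 and R5 make the ranking independent of modeling choices. Under R1 it does not matter whether we list a parent, or a feature of $X$, that the mechanism ignores. Under R5 it does not matter whether an independent coin that is visible in the effect is modeled as a parent or as noise.

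R2 says that processing the effect without access to $X$ cannot strengthen the influence of $X$.

R3 and R4 say that a common component does not change a comparison. In R3 the component is a separate system. In R4 it is a subpopulation in which both arrows behave alike.

R6 concerns only the law of the parents. No continuity in the mechanism is required.

## 3. Problems of known definitions

### 3.1. Average causal effect and explained variance

Let $X$ be a fair bit. The arrows $Y=X$ and $Y=1-X$ are tied by R2, so R4 ties their even mixture with both. That mixture has no average causal effect and no variance explained by $X$. Neither quantity therefore gives a consistent ranking. This is the XOR objection of [9]. Examples 2 and 3 give versions that survive it.

### 3.2. Conditional mutual information and transfer entropy

No consistent ranking depends only on the observed law $P(x,y,z)$. To see this, take any arrow and add a copy of $X$ as an ignored parent. By R1 its rank is unchanged. The same observed law arises if the mechanism reads the copy and ignores $X$. The resulting arrow is tied with $\mathsf O$ by R1 and R2, so all arrows would be tied.

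This extends the copying objection of [3, 9]. In particular it excludes $I(X;Y|Z)$, on which transfer entropy is based.

## 4. Classifying the strength of causal arrows

### 4.1. Definition in terms of likelihoods

To an outcome $(x,y,z)$ attach the likelihood $\ell=W_z(y|\cdot)$, a function on the values of the cause. Put
$$
\langle\ell\rangle=\sum_{x'}p(x')\ell(x'),\qquad \|\ell\|_t=\langle\ell^t\rangle^{1/t}.
$$
We read $\ell^0$ as the indicator of $\{\ell>0\}$.

**Definition 2 (Scores).** For $\ell(x)>0$ and for $\ell\neq0$, respectively, let
$$
c_t=\log\frac{\ell(x)^t}{\langle\ell^t\rangle}\quad(0\le t\le1),\qquad
f_t=\frac1{t-1}\log\frac{\langle\ell^t\rangle}{\langle\ell\rangle^t}\quad(0\le t\le\infty).
$$
The values $f_1$ and $f_\infty$ are defined as limits. For finite positive measures $\mu$ on $[0,1]$ and $\nu$ on $[0,\infty]$, put $c_\mu=\int c_t\,d\mu$ and $f_\nu=\int f_t\,d\nu$.

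The score $c_t$ measures how much better the actual cause explains the outcome than a random one does. The score $f_t$ ignores the actual cause. It is the Rényi divergence of the posterior $p\ell/\langle\ell\rangle$ from $p$, so it is nonnegative and nondecreasing in $t$.

Let $\omega(t)=t/(1-t)$ for $t<1$, and $\omega(t)=\infty$ for $t\ge1$.

**Theorem 1 (Classification).** *A ranking is consistent if and only if it orders arrows by one of the following quantities.*

| Type | Quantity | Condition |
|---|---|---|
| I | $\mathbb E_P\,c_\mu+\mathbb E_Q\,f_\nu$ | $\nu$ is carried by $[0,1]$ |
| II+ | $\log\mathbb E_P\,e^{c_\mu}$ | none |
| II− | $-\log\mathbb E_P\,e^{-c_\mu}$ | $\int t\,d\mu\le1$ |
| III+ | $\log\mathbb E_Q\,e^{f_\nu}$ | $\nu$ is carried by $[0,1]$, or (1) holds |
| III− | $-\log\mathbb E_Q\,e^{-f_\nu}$ | $\int\omega\,d\nu\le1$ |

*Condition (1) is that the restriction of $\nu$ to $(1,\infty]$ is a single atom $b\delta_s$ with*
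$$
\sigma:=\frac{b}{1-1/s}\ \ge\ 1+\int_{[0,1]}\omega\,d\nu.\tag{1}
$$
*In every type the measures involved have positive total mass. The ranking determines the type and the measures, up to a common positive factor in type I.*

Every quantity in the table adds over products of arrows. So an additive scale of strength always exists, although none was postulated.

The proof is in the Appendix. It first represents the ranking by a sum over outcomes. It then studies the strength lost when two outcomes are merged, and shows that an independent system can rescale this loss in only a few ways. This separates the actual cause from the random one and reduces the problem to additive functions of a single likelihood.

### 4.2. Properties that select a ranking

Consider three arrows.

- $\mathsf B$: $Y$ is a copy of a fair bit $X$.
- $\mathsf H$: $X$ consists of two independent fair bits. With probability $1/2$ they are copied to $Y$, and otherwise $Y$ is an erasure symbol.
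- $\mathsf N$: $X=Z$ is uniform on $\mathbb Z/3$ and $Y$ is binary, with $W_z(1|x)=\frac12,1,0$ for $x-z=0,1,2$. Cutting this arrow has no impact, since $P=Q$.

Let $\mathfrak F=\mathbb E_Qf_1$. This is $I(X;Y|Z)$ computed after making $X$ and $Z$ independent. It is the information flow of [3] when $Z$ contains no ancestor of $X$. Note also that $c_1=\log(P/Q)$, so $\mathfrak C=\mathbb E_Pc_1$.

**Corollary 2 (Selecting a ranking).** *Let $\succeq$ be consistent.*

*(a) $\mathsf H\sim\mathsf B$ if and only if $\succeq$ has type I.*

*(b) $\mathsf N\sim\mathsf O$ if and only if $\succeq$ is given by a Rényi divergence $D_\alpha(P\|Q)$ with $0\le\alpha<\infty$.*

*(c) Both ties hold if and only if $\succeq$ is given by $\mathfrak C$.*

*(d) $\succeq$ agrees with mutual information on arrows without other parents if and only if it is given by $\lambda\mathfrak C+(1-\lambda)\mathfrak F$ for some $\lambda\in[0,1]$.*

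*Proof.* (a) For $\mathsf B$, all scores $c_t,f_t$ equal $\log2$. For $\mathsf H$, they equal $0$ or $2\log2$ with equal probabilities. The arithmetic means agree, and the exponential means differ by strict convexity.

(b) For $\mathsf N$ the scores are constant, with $c_t=\log\frac3{1+2^t}$ and $f_t\ge\log\frac32$. So the tie holds exactly when $\nu$ is absent and $\mu=b\delta_1$. Types I, II+ and II− then give $bD_1$, $bD_{1+b}$ and $bD_{1-b}$, the last for $b\le1$.

(c) Combine (a) and (b).

(d) Agreement gives $\mathsf H\sim\mathsf B$, hence type I. Normalize the total mass of $\mu$ and $\nu$ together to one. The quantity then equals $I(X;Y)$ on erasure channels with uniform input. These attain every value in $[0,\infty)$, so it equals $I(X;Y)$ on all arrows without other parents.

For such arrows, $I(X;Y)=\mathbb E_Pc_1=\mathbb E_Qf_1$. Take a fair bit copied with error probability $1/4$, and let $t<1$. Then $f_t<f_1$. Also $\mathbb E_P(c_1-c_t)>0$, because this is the mean relative entropy between the distinct laws proportional to $p\ell$ and $p\ell^t$. Thus both measures are concentrated at $1$. The converse is immediate. ∎

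### 4.3. Examples and paradoxes

**Example 1 (Lock and key).** Let $X=Z$ be uniform on $n$ values, and let $Y$ indicate whether $X=Z$. Then $\mathfrak C=\log n$, while $\mathfrak F$ is the binary entropy of $1/n$. For large $n$, one consistent ranking puts this arrow far above a copied bit and another puts it far below. The right key is essential for opening the lock, but trying a random key reveals almost nothing about that key.

**Example 2 (Average causal effect).** Type III+ with $\nu=\delta_\infty$ is
$$\log\sum_zP(z)\sum_y\max_xW_z(y|x),$$
a conditional form of maximal leakage [8]. For binary $X$ and $Y$ it ranks arrows by
$$
\sum_zP(z)\,\bigl|W_z(1|1)-W_z(1|0)\bigr|.
$$
So the average causal effect extends to a consistent ranking once absolute values are taken within strata.

**Example 3 (Explained variance).** Take type III+ with $\nu=\delta_2$, and let $Y$ be binary. Let $R_z^2$ be the fraction of the variance of $Y$ explained by $X$ when $W_z$ is fed with $X\sim p$, with $R_z^2=0$ if that variance vanishes. Then $\sum_y\langle\ell^2\rangle/\langle\ell\rangle=1+R_z^2$. This ranking orders such arrows by $\sum_zP(z)R_z^2$.

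## 5. Conclusions

The six postulates leave three decisions. One chooses whether to score the actual cause or a randomized one, which orders $t$ to use, and which mean to take. The two kinds of score can be combined only under the arithmetic mean. The strength $\mathfrak C$ is the choice that values the unreliable arrow $\mathsf H$ at its expectation and gives no strength to $\mathsf N$.

The theorem concerns finite variables. It applies to several arrows with a common target when their sources are treated as one variable. It does not classify measures that cut those arrows independently, as the set version of $\mathfrak C$ in [9] does.

## Appendix: Proof of Theorem 1

### A.1. Notation and cited results

A *space* is a finite set with a strictly positive probability $p$ and a marked point, always denoted $x$. A *likelihood* is a nonnegative function on a space, and $\ell\otimes\ell'$ is the product function on the product space.

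A function of one or several likelihoods is *natural* if it is unchanged when they are pulled back along a map that preserves the probability and the marked point. A *score* is a real function of a likelihood that is invariant under positive scaling and additive under $\otimes$.

Call $\phi$ *homogeneous* if $\phi(\lambda\ell)=\lambda\phi(\ell)$ for $\lambda\ge0$. Its *defect* is $\phi(a)+\phi(b)-\phi(a+b)$. Put
$$
G_\phi(\mathsf A)=\sum_{x,z}P(x,z)\sum_y\phi\bigl(W_z(y|\cdot)\bigr),
$$
where $x$ is the marked point in the inner sum. Two homogeneous functions with the same defect differ on each space by a linear function. If they also agree at the constant $1$, they have the same $G_\phi$.

Let $\iota_\varepsilon$ be the indicator of the unmarked point of a two-point space whose marked point has mass $\varepsilon$. We use two observations.

**(N1)** If $a(x)=0$ and $\varepsilon<p(x)$, then $a$ pulls back to $a\otimes\iota_\varepsilon$, where the first factor carries the probability $(p-\varepsilon\delta_x)/(1-\varepsilon)$. The map sends the zero set of $\iota_\varepsilon$ to $x$ and is the first projection elsewhere.

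**(N2)** A natural function of $a\otimes\iota_\varepsilon$ and $b\otimes\iota_\varepsilon$ does not depend on which point of the first factor is marked. Indeed, the zero set of $\iota_\varepsilon$ can be collapsed to one point.

We need three known results.

**Fact 1** [7]. A complete transitive relation on a convex set that satisfies R4, and whose upper and lower sets are closed on every segment, is represented by an affine function. This function is unique up to increasing affine transformations.

**Fact 2** ([14], Theorem 1). Let $\Phi$ be a real function of the law of a bounded random variable. Suppose it is monotone, additive for independent sums, and equal to the identity on constants. Then
$$\Phi(\xi)=\int t^{-1}\log\mathbb Ee^{t\xi}\,dm(t)$$
for a unique probability measure $m$ on $[-\infty,\infty]$. The integrand is extended continuously to $0$ and $\pm\infty$.

**Fact 3** ([13, 6]; in this form [17], Proposition II.4). Let $H\ge0$ be a function of finite probability vectors. Suppose it is unchanged by permutations and by appending zeros, does not decrease under doubly stochastic maps, and is additive for products. Then $H=\int H_t\,d\nu$ for a finite positive measure $\nu$ on $[0,\infty]$, where $H_t$ is the Rényi entropy.

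### A.2. The listed rankings are consistent

Type I is $G_\phi$ with $\phi=\ell(x)c_\mu+\langle\ell\rangle f_\nu$. Types II± and III± are $\pm\log G_\phi$ with $\phi=\ell(x)e^{\pm c_\mu}$ and $\phi=\langle\ell\rangle e^{\pm f_\nu}$, respectively. A term with zero prefactor is read as zero.

These functions are natural, homogeneous and continuous in $p$. This gives R1, R4, R5 and R6. The factors of a product of arrows are independent under both $P$ and $Q$, and their scores add, which gives R3. Each quantity vanishes on $\mathsf O$ and is positive on $\mathsf B$.

A degradation splits likelihoods into proportional parts and then merges parts. For R2 it therefore suffices that $\phi$ be subadditive in types I, II+ and III+, and superadditive in types II− and III−.

For $t\le1$, the function $\langle\ell^t\rangle$ is concave and nondecreasing. Hence $c_\mu$ and $e^{c_\mu}$ are convex and nonincreasing on $\{\ell(x)=1\}$. Convexity gives subadditivity of their homogeneous extensions when both summands are positive at $x$. Monotonicity gives it when a summand vanishes at $x$. Similarly, if $\nu$ is carried by $[0,1]$, then $f_\nu$ and $e^{f_\nu}$ are convex on $\{\langle\ell\rangle=1\}$. This settles I, II+ and the first case of III+.

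Every weighted geometric mean $M$ of $\ell(x)$ and of the $\|\ell\|_t$ with $0<t\le1$ is superadditive, by the reverse Minkowski and Hölder inequalities. Also $f_t=\omega(t)\log(\|\ell\|_1/\|\ell\|_t)$ for $0<t<1$. The remaining cases have the following forms.

- In II−, $\phi=M\,\langle\ell^0\rangle^{\mu\{0\}}\,\mathbf 1\{\ell(x)>0\}$. Here $M$ has weights $t\,d\mu$, with the remaining weight on $\ell(x)$.
- In III−, $\phi=M\,\langle\ell^0\rangle^{\nu\{0\}}$. Here $M$ has weights $\omega\,d\nu$, with the remaining weight on $\|\ell\|_1$.
- Under (1), $\phi=\|\ell\|_s^\sigma M^{1-\sigma}\langle\ell^0\rangle^{-\nu\{0\}}$. Here $M$ has weights $\omega\,d\nu/(\sigma-1)$ on $(0,1)$, with the remaining weight on $\|\ell\|_1$. It is omitted if $\sigma=1$.

In the first two cases the extra factors are nondecreasing, so $\phi$ is superadditive. In the third, $u^\sigma v^{1-\sigma}$ is subadditive, nondecreasing in $u$ and nonincreasing in $v$, and the last factor is nonincreasing. So $\phi$ is subadditive. ∎

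### A.3. From a ranking to a sum over outcomes

From now on $\succeq$ is a consistent ranking.

**Lemma 3 (Numerical representation).** *The ranking is represented by a function $U$ that is affine under mixtures and vanishes on $\mathsf O$. It is unique up to a positive factor and continuous in $P$. For some real $\theta$ we have $1+\theta U>0$ and*
$$
U(\mathsf A\otimes\mathsf C)=U(\mathsf A)+U(\mathsf C)+\theta\,U(\mathsf A)U(\mathsf C).\tag{2}
$$

*Proof.* By R1, the rank of an arrow depends only on the joint law of $X$ and the random kernel $W_Z$. For fixed $p$ these laws form a convex set, and mixtures correspond to convex combinations. Fact 1 applies by R4 and R6.

If $p$ is the image of $p'$ under a map $\alpha$, an arrow with cause law $p$ pulls back to one with cause law $p'$, by setting $P'(x',z)=p'(x')P(z|\alpha(x'))$. Pulling back preserves rank and commutes with mixtures.

Every arrow is at least as strong as $\mathsf O$, so there is some $\mathsf E\succ\mathsf O$. Let $p_0$ be its cause law. For cause law $p$, define $U$ by pulling back to $p\otimes p_0$ and using the affine representation there that gives $\mathsf O$ the value $0$ and $\mathsf E$ the value $1$. Uniqueness in Fact 1 makes $U$ invariant under pullback. Any two cause laws are images of their product, so $U$ represents the whole ranking. The same uniqueness shows that every affine representation of the ranking is an increasing affine function of $U$. The range of $U$ is an interval, so R6 gives continuity.

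By R3, the map $\mathsf A\mapsto U(\mathsf A\otimes\mathsf C)$ is another affine representation. It therefore equals $U(\mathsf C)+k(\mathsf C)U(\mathsf A)$ with $k(\mathsf C)>0$. Since $\mathsf E\otimes\mathsf C\sim\mathsf C\otimes\mathsf E$, we get $k(\mathsf C)=1+\theta U(\mathsf C)$ with $\theta=k(\mathsf E)-1$. ∎

**Lemma 4 (Merging outcomes).** *We have $U=G_\psi$ for a homogeneous $\psi$ with $\psi(1)=0$, whose defect $\Delta$ is nonnegative and natural. Moreover, $T_{a,b}(\ell)=\Delta(a\otimes\ell,b\otimes\ell)$ satisfies*
$$
T_{a,b}(a')+T_{a,b}(b')-T_{a,b}(a'+b')=\theta\,\Delta(a,b)\,\Delta(a',b').\tag{3}
$$

*Proof.* Fix $p$. For a point $x$ and a kernel $V$, let $\mathsf A_{x,V}$ be the arrow with $Z=X$ that uses $V$ when $z=x$ and has constant output otherwise. Put $g_x(V)=U(\mathsf A_{x,V})/p(x)$.

Let $\pi$, $\pi_{x,V}$ and $\pi_0$ be the laws of $(X,W_Z)$ for a given arrow $\mathsf A$, for $\mathsf A_{x,V}$, and for constant output. Then
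$$
\pi-\pi_0=\sum_{x,z}\frac{P(x,z)}{p(x)}(\pi_{x,W_z}-\pi_0).
$$
Since $U$ is affine, it follows that
$$U(\mathsf A)=\sum_{x,z}P(x,z)\,g_x(W_z).$$

Apply R1 to $\mathsf A_{x,V}$, coarsening $X$ and keeping $Z$. The last formula then shows that $g_x$ is natural in the columns $\ell_y=V(y|\cdot)$. By R2 it does not increase under degradation.

For $\mathsf A_{x,V}\otimes\mathsf A_{x',V'}$, abbreviate $q=p(x)$, $g=g_x(V)$, and likewise $q',g'$. Equation (2) reads
$$
qq'g_{(x,x')}(V\otimes V')+q(1-q')g+(1-q)q'g'=qg+q'g'+\theta qq'gg'.
$$
Thus $g_{(x,x')}(V\otimes V')=g+g'+\theta gg'$.

Merging proportional columns is a reversible degradation. So $g_x(V)$ depends only on the probability measure $\sum_y\langle\ell_y\rangle\delta_{\ell_y/\langle\ell_y\rangle}$, where zero columns are omitted. By R5 it is affine in this measure. Extend it linearly to all finitely supported signed measures. This gives $g_x(V)=\sum_y\psi(\ell_y)$ with $\psi$ homogeneous and $\psi(1)=0$.

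By homogeneity we may assume $a+b\le1$. Let $V=(a,b,1-a-b)$ and $\bar V=(a+b,1-a-b)$. Then $\Delta(a,b)=g_x(V)-g_x(\bar V)$, which is nonnegative and natural. Subtracting the product rules for $V\otimes V'$ and $\bar V\otimes V'$ gives
$$
\sum_yT_{a,b}(\ell'_y)=\Delta(a,b)\bigl(1+\theta g_{x'}(V')\bigr).
$$
Merging two columns $a',b'$ of $V'$ and subtracting again gives (3). ∎

### A.4. Two representations of scores

**Lemma 5 (Scores of the actual cause).** *Let $c$ be a natural score defined whenever $\ell(x)>0$. Suppose that $e^c$ is convex and nonincreasing on $\{\ell(x)=1\}$. Then $c=c_\mu$ for a unique finite positive measure $\mu$ on $[0,1]$.*

*Proof.* By naturality, $-c(\ell)=\gamma(L)$ depends only on the law of $L=\ell/\ell(x)$. This defines $\gamma$ on all finitely supported laws on $[0,\infty)$ with an atom at $1$. It is additive for independent products.

We first extend $\gamma$ to every finitely valued $L\ge0$ with some positive atom $a$. Take an independent $L'$ such that both $L'$ and $LL'$ have an atom at $1$, for example $L'$ uniform on $\{1,1/a\}$. Set $\gamma(L)=\gamma(LL')-\gamma(L')$. For another choice $L''$,
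$$\gamma(LL')+\gamma(L'')=\gamma(LL'L'')=\gamma(LL'')+\gamma(L').$$
So the extension is well defined, and it is additive.

The extension is also monotone. If $L\le\tilde L$ and the two are equal and positive at some point, use the same $L'$ for both and apply the hypothesis. In general, split a point where $L>0$ into two halves. Raise $L$ to $\tilde L$ everywhere except on the first half, and then on that half. Each step is of the kind just treated.

On constants, therefore, $\gamma(a)=\kappa\log a$ with $\kappa\ge0$. The map $\xi\mapsto\gamma(e^\xi)$ is $\kappa$-Lipschitz in the supremum norm. It extends to bounded variables and remains monotone and additive. Fact 2 gives a unique measure $m$ of mass $\kappa$ such that
$$
\gamma(L)=\int_{[-\infty,\infty]}\log\|L\|_t\,dm(t)\qquad\text{for } L>0.
$$

Let $B_q$ be a Bernoulli variable of mean $q$. Additivity and monotonicity give $\gamma(B_q)=\kappa_1\log q$ with $\kappa_1\ge0$. Compare $B_{1/2}$ with a variable uniform on $\{\varepsilon,1\}$, and let $\varepsilon\downarrow0$. The integrand decreases to $-\infty$ for $t\le0$ and to $-t^{-1}\log2$ for $t>0$. Hence
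$$m([-\infty,0])=0,\qquad\int t^{-1}dm\le\kappa_1.$$

Next fix $r>1$. On a two-point space, give the unmarked point mass $n^{-r}$ and value $u$, and the marked point value $1$. Let $h(u)$ be the resulting value of $e^c$. Then $h(1)=1$ and $h(0)=(1-n^{-r})^{-\kappa_1}$. Convexity gives
$$
h(n)\ge1-(n-1)\bigl(h(0)-1\bigr)\longrightarrow1\qquad(n\to\infty).
$$
On the other hand, $-\log h(n)\ge\log n\int_{(r,\infty]}(1-r/t)\,dm$. So $m((r,\infty])=0$, and $m$ is carried by $(0,1]$.

A general $L$ has the law of an independent product $B_qL^+$ with $L^+>0$ and $q=\langle L^0\rangle$. Consequently $\gamma(L)=\int\log\langle L^t\rangle\,d\mu$, where
$$
\mu=t^{-1}m+\Bigl(\kappa_1-\int t^{-1}dm\Bigr)\delta_0 .
$$
This says $c=c_\mu$. Since $c$ determines $m$ and $\kappa_1$, it determines $\mu$. ∎

**Lemma 6 (Symmetric scores).** *Let $f$ be a score on the nonzero likelihoods of uniform spaces. Suppose it is permutation invariant, quasiconvex on $\{\langle\ell\rangle=1\}$, and zero on constants. Then $f=f_\nu$ for a finite positive measure $\nu$ on $[0,\infty]$.*

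*Proof.* Regard $f$ as a function of probability vectors $q$ of length $n$, and let $\delta^n$ be a point mass of that length. Put $H(q)=f(\delta^n)-f(q)$. A doubly stochastic map is an average of permutations, so it does not decrease $H$. In particular $H\ge0$. Clearly $H$ is additive.

If $q'$ is $q$ padded with zeros to length $k$, then $q'\otimes\delta^n$ is a permutation of $q\otimes\delta^k$. Hence $H(q')=H(q)$. Fact 3 now gives
$$f(q)=H(\text{uniform})-H(q)=\int(\log n-H_t(q))\,d\nu=f_\nu(q).\qquad∎$$

Any identity between $U$ and one of our explicit quantities extends from uniform $p$ to rational $p$ by R1, and then to all $p$ by continuity. Subadditivity and superadditivity of the explicit functions extend in the same way.

### A.5. The case $\theta=0$

By (3), $T_{a,b}$ is linear. It is also nonnegative and natural. If an event $A$ avoids the marked point, then $T_{a,b}(\mathbf 1_A)$ depends only on $p(A)$, through a nonnegative additive function. So it equals $\Delta_0(a,b)p(A)$ for some $\Delta_0(a,b)\ge0$. Since $T_{a,b}(1)=\Delta(a,b)$, letting $p(A)\to1$ shows $\Delta_1:=\Delta-\Delta_0\ge0$. Therefore
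$$
T_{a,b}(\ell)=\Delta_0(a,b)\,\langle\ell\rangle+\Delta_1(a,b)\,\ell(x).\tag{4}
$$
The function $\Delta_0$ is the defect of $a\mapsto2\psi(a\otimes\iota_{1/2})$. So both $\Delta_0$ and $\Delta_1$ are natural, and both are defects of homogeneous functions. Applying (4) to $\ell\otimes\ell'$ gives
$$
\Delta_0(a\otimes\ell,b\otimes\ell)=\langle\ell\rangle\Delta_0(a,b),\qquad
\Delta_1(a\otimes\ell,b\otimes\ell)=\ell(x)\Delta_1(a,b).\tag{5}
$$

*The part $\Delta_1$.* By (N1) and (5), $\Delta_1(a,b)=0$ whenever $a(x)=b(x)=0$. On each space there is thus exactly one homogeneous $\phi_1$ with defect $\Delta_1$ that vanishes at $1$ and on $\{\ell(x)=0\}$. Uniqueness makes $\phi_1$ natural.

By (5), the map $a\mapsto\phi_1(a\otimes\ell)-\ell(x)\phi_1(a)$ is linear. It vanishes on $\{a(x)=0\}$ and equals $\phi_1(\ell)$ at $a=1$. So it is $a(x)\phi_1(\ell)$, which means that $c=\phi_1(\ell)/\ell(x)$ is a score. Since $\phi_1$ is subadditive and vanishes on $\{\ell(x)=0\}$, the score $c$ is convex and nonincreasing on $\{\ell(x)=1\}$. Lemma 5 gives $c=c_\mu$.

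*The part $\Delta_0$.* By (N2), $\Delta_0$ does not depend on the marked point. On a uniform space it is therefore permutation invariant. Averaging over permutations gives a permutation invariant homogeneous $\phi_0$ with defect $\Delta_0$, which we normalize by $\phi_0(1)=0$. It is unique, because invariant linear functions are multiples of $\langle\ell\rangle$. Uniqueness gives $\phi_0(1\otimes\ell)=\phi_0(\ell)$.

By (5), the map $a\mapsto\phi_0(a\otimes\ell)-\langle\ell\rangle\phi_0(a)$ is linear. It is also invariant, so it equals $\langle a\rangle\phi_0(\ell)$. Hence $f=\phi_0(\ell)/\langle\ell\rangle$ is a score, convex on $\{\langle\ell\rangle=1\}$. Lemma 6 gives $f=f_\nu$.

The functions $\psi$ and $\phi_0+\phi_1$ have the same defect and vanish at $1$. Thus $U=\mathbb E_Pc_\mu+\mathbb E_Qf_\nu$, and $\langle\ell\rangle f_\nu$ is subadditive.

### A.6. The case $\theta\ne0$

Let $\pm$ denote the sign of $\theta$. Since $U\neq0$, there are $a_0,b_0$ with $\Delta(a_0,b_0)>0$. Put
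$$\phi=T_{a_0,b_0}/\Delta(a_0,b_0).$$
This function is natural, homogeneous and nonnegative, with $\phi(1)=1$. By (3) its defect is $\theta\Delta$. So it is subadditive if $\theta>0$ and superadditive if $\theta<0$. Also $G_\phi=1+\theta U>0$, and $\pm\log G_\phi$ represents the ranking.

The left side of (3) takes the same value for the pairs $(a\otimes\ell,b\otimes\ell)$, $(a_0,b_0)$ as for the pairs $(a,b)$, $(\ell\otimes a_0,\ell\otimes b_0)$. Comparing the right sides gives
$$
\Delta(a\otimes\ell,b\otimes\ell)=\phi(\ell)\,\Delta(a,b).\tag{6}
$$
In particular $\phi(\ell\otimes\ell')=\phi(\ell)\phi(\ell')$.

A multiplicative function on $(0,1)$ vanishes everywhere or nowhere. Applying this to $q\mapsto\phi(\iota_{1-q})$ leaves two cases.

*Case 1: $\phi(\iota_\varepsilon)=0$ for all $\varepsilon$.* By (N1), $\phi$ vanishes on $\{\ell(x)=0\}$. On $\{\ell(x)=1\}$ it is therefore convex and nonincreasing if $\theta>0$. It is concave and nondecreasing there if $\theta<0$. We claim that it is strictly positive on this set.

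If $\theta<0$, then $\phi(\ell)\ge\phi(\mathbf 1_{\{x\}})$. The right side is a multiplicative function of $p(x)$. Its value at $1/2$ is $G_\phi(\mathsf B)>0$, so it never vanishes.

If $\theta>0$, consider the fair two-point space. There the convex function $\phi$ is continuous at $1$. So $\phi(v)>0$ for some $v$ with marked value $1$ and unmarked value greater than $1$. For large $n$, we have $v^{\otimes n}\ge\max\ell$ outside an event that contains the marked point and has probability less than $p(x)$. Couple the two spaces so that this event lies inside $\{x\}$. Then $v^{\otimes n}\ge\ell$, with equality at the marked point. Hence $\phi(\ell)\ge\phi(v)^n>0$.

Now $c=\pm\log(\phi(\ell)/\ell(x))$ satisfies the hypotheses of Lemma 5. For the minus sign, use that the reciprocal of a positive concave function is convex. Hence $\phi=\ell(x)e^{\pm c_\mu}$, which is type II±.

For the minus sign, superadditivity makes $\phi$ nondecreasing in the marked coordinate too. So $\phi(1+\mathbf 1_{\{x\}})\ge1$. Letting $p(x)\to0$ gives $2^{1-\int t\,d\mu}\ge1$, the required condition.

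*Case 2: $\phi(\iota_\varepsilon)>0$ for all $\varepsilon$.* By (N2) and multiplicativity, $\phi$ does not depend on the marked point. On a uniform space of size $n$ it is thus permutation invariant.

If $\theta>0$, averaging over permutations gives $\phi(\ell)\ge\langle\ell\rangle$. If $\theta<0$, then $\phi(\ell)\ge\phi(\delta^n)\max\ell$. Here $n\phi(\delta^n)>0$, because it is the value of $G_\phi$ on the arrow that copies $X$.

In both cases $\pm\log(\phi(\ell)/\langle\ell\rangle)$ is defined for $\ell\ne0$ and satisfies the hypotheses of Lemma 6. Hence the ranking is represented by $\pm\log\mathbb E_Qe^{\pm f_\nu}$. The function $\langle\ell\rangle e^{\pm f_\nu}$ is subadditive for the plus sign and superadditive for the minus sign.

### A.7. The conditions on $\nu$

Let $\ell_{n,r}$ equal $n$ on an event $A$ of probability $n^{-r}$, and $1$ elsewhere. As $n\to\infty$, we have $\log\langle\ell_{n,r}^t\rangle/\log n\to(t-r)_+$. It follows that
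$$
\frac{f_t(\ell_{n,r})}{\log n}\longrightarrow
\begin{cases}(1-r)\min\{\omega(t),\omega(r)\},&0<r<1,\\[2pt] (t-r)_+/(t-1),&r>1.\end{cases}\tag{7}
$$
The second expression means $0$ for $t\le r$ and $1$ for $t=\infty$. The case $t=1$ follows from monotonicity in $t$. The ratios lie in $[0,1]$, so (7) can be integrated against $\nu$.

*Type I.* For $r>1$, subadditivity applied to $\ell_{n,r}=1+(n-1)\mathbf 1_A$ gives
$$
f_\nu(\ell_{n,r})\le n^{1-r}\,r\log n\cdot\nu([0,\infty])\longrightarrow0.
$$
By (7), $\nu((r,\infty])=0$. So $\nu$ is carried by $[0,1]$.

*Type III−.* Superadditivity gives $f_\nu(\ell_{n,r})\le\log\langle\ell_{n,r}\rangle$. For $r<1$, (7) yields $\int\min\{\omega(t),\omega(r)\}\,d\nu\le1$. Let $r\uparrow1$.

*Type III+.* Write $\phi=\langle\ell\rangle e^{f_\nu}$, and suppose that $\nu$ has mass above $1$. Fix any $r>1$ that is not an atom of $\nu$ and for which
$$\sigma=\int_{(r,\infty]}\frac{d\nu(t)}{1-1/t}>0.$$
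For $\ell>0$ and $u>0$, form $\ell^{[u]}$ by adjoining a point of mass $n^{-r}$ and value $un$, and rescaling the other masses.

Consider the difference $f_t(\ell^{[u]})-f_t(1^{[1]})$ as $n\to\infty$. It tends to $f_t(\ell)$ for $t<r$, and to $(1-1/t)^{-1}\log(u/\langle\ell\rangle)$ for $t>r$. It is bounded uniformly in $t$ and in large $n$. For $t\le r$, this holds because each term lies between $0$ and its bounded value at $t=r$. For $t>r$, it holds because $\ell^{[u]}/1^{[1]}$ is bounded above and away from zero. Hence
$$
\frac{\phi(\ell^{[u]})}{\phi(1^{[1]})}\longrightarrow u^\sigma\chi(\ell),\qquad
\chi(\ell)=\langle\ell\rangle^{1-\sigma}\exp\int_{[0,r)}f_t(\ell)\,d\nu .
$$
Subadditivity passes to the limit:
$$(1+u)^\sigma\chi(\ell+\ell')\le\chi(\ell)+u^\sigma\chi(\ell').$$
Letting $u\downarrow0$ gives $\chi(\ell+\ell')\le\chi(\ell)$ for $\ell,\ell'>0$. In particular $\chi(\ell_{n,r'})\le\chi(\tfrac12)$ for all $n\ge2$ and $r'>0$.

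Using (7) with $r'\downarrow1$ shows $\nu((1,r))=0$. This holds for every non-atom $r>1$ below the top of the support of $\nu$. So the mass above $1$ is a single atom $b\delta_s$, and $\sigma=b/(1-1/s)$. Using (7) with $r'\uparrow1$ gives
$$1-\sigma+\int_{[0,1]}\omega\,d\nu\le0,$$
which is (1).

### A.8. Uniqueness

Consider any quantity from the table that represents the ranking, with $\phi$ as in Section A.2. By Lemma 3, $U$ is a positive multiple of $G_\phi$ in type I and of $\pm(G_\phi-1)$ otherwise. So $\theta$ is zero in type I, has the sign $\pm$ otherwise, and in the latter case $G_\phi=1+\theta U$.

The function $G_\phi$ determines the defect of $\phi$, as in the proof of Lemma 4. If $\theta\ne0$, equation (6) then determines $\phi$. Its values on $\{\ell(x)=0\}$ distinguish type II from type III. If $\theta=0$, equation (4) and the normalizations in Section A.5 determine $c_\mu$ and $f_\nu$ up to a common factor.

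By Lemma 5, $c_\mu$ determines $\mu$. For $\nu$, integrate (7) and vary $r$. The first line determines $\nu$ on $(0,1)$ and the mass $\nu([1,\infty])$. The second determines $\nu$ on $(1,\infty]$. Finally, $f_\nu(\mathbf 1_A)=-\nu([0,\infty])\log p(A)$ gives the total mass. So $f_\nu$ determines $\nu$, which completes the proof of Theorem 1. ∎
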